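# Where Steady and Free Marginality Meet: Shapley Values for Constant-Sum Games with Externalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Steady marginality and the "externality-free" marginality of De Clippel and Serrano lead to two opposite extensions of the Shapley value. With $n\ge3$ agents, no efficient and symmetric value on all games with externalities respects both. Steady marginality, however, was motivated by political parties, which compete for a fixed total. We ask whether the conflict persists on constant-sum games, and show that it does not. For each $k=2,\dots,n$ we define a value by cutting a random ordering of the agents into $k$ coalitions. The case $k=2$ is McQuillin's value. On constant-sum games, the efficient, symmetric and monotone values that respect both marginalities are exactly the convex combinations of these $n-1$ values. Linearity is not assumed. Among linear values on these games that satisfy Shapley's axioms, the same combinations are exactly those which avoid the donation paradox in weighted plurality voting. If null agents must also be removable, the combinations that remain are the mixtures of $m$-candidate versions of the Shapley–Shubik index.

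## 1 Introduction

The Shapley value [1] pays every agent an average of his marginal contributions. Young [2] showed that it is the only efficient and symmetric value in which an agent's payoff depends on these contributions alone. In games with externalities the notion becomes ambiguous, because what a coalition loses with an agent depends on where the agent goes.

Two answers stand at opposite ends. De Clippel and Serrano [3] let the agent remain alone. We call this *free* marginality, and it yields the value of Pham Do and Norde [4]. Skibski [5] sends the agent to one of the existing coalitions. This *steady* marginality yields the value of McQuillin [6]. More generally, every symmetric probability weighting of the destinations determines one value, under Young's axioms as well as Shapley's [7,8]. On the space of all games, then, one has to choose between the two marginalities.

The argument in [5] for the steady choice is that it suits settings such as party politics. In the example given there, an independent agent adds to the party he joins exactly what the other parties lose together. This is typical of elections, where a single prize is contested whichever alliances form. It suggests a question which, to our knowledge, has not been asked: *are the two marginalities still in conflict when the total worth is the same in every partition?*

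In this paper we show that they are not, and we find all monotone values on which they agree. We construct values $\Phi^2,\dots,\Phi^n$, one for each number of coalitions. For constant-sum games with $n\ge3$ agents we prove the following.

- Efficiency, Symmetry, Linearity and both Null-player Axioms characterize the affine combinations of the $\Phi^k$ (Theorem 5.1).
- Efficiency, Symmetry, Monotonicity and both Marginality Axioms characterize the convex combinations, without Linearity. The two Marginality Axioms can be replaced by the requirement that a transfer between two coalitions does not affect third parties (Theorem 5.2).
- If $n$ varies and null agents can be removed without affecting the others, the convex combinations reduce to mixtures of explicit election indices (Theorem 5.7).
- Efficiency, Symmetry, Linearity, the standard Null-player Axiom and the absence of the donation paradox again characterize the convex combinations (Theorem 6.1).

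The two classical values turn out not to be on an equal footing. On constant-sum games McQuillin's value equals $\Phi^2$, so it satisfies the Marginality Axiom of De Clippel and Serrano. For $n\ge4$ the externality-free value does not satisfy the steady one, and it can reward a party for losing seats.

The paper has the following structure. Section 2 fixes notation. Section 3 states the axioms and identifies the information which the two marginalities share. Section 4 constructs the values and Section 5 characterizes them. Section 6 compares them with earlier values, and Section 7 concludes.

## 2 Definitions and Notation

Let $N=\{1,\dots,n\}$ with $n\ge3$. Partitions consist of non-empty coalitions. For a partition $P$ we write $|P|$ for the number of coalitions, $P(i)$ for the coalition of agent $i$, and $P_{-i}$ for the partition obtained by deleting $i$. We also put $S_{+i}=S\cup\{i\}$, $S_{-i}=S\setminus\{i\}$ and
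$$P!\stackrel{\text{def}}{=}\prod_{S\in P}|S|!\,.$$

A *game* $v$ assigns a real number $v(S,P)$ to every partition $P$ of $N$ and every $S\in P$. We set $v(\emptyset,P)=0$ and abbreviate $v(N)=v(N,\{N\})$ and $v_i(P)=v(P(i),P)$. A game is *constant-sum* if
$$\sum_{S\in P}v(S,P)=v(N)\quad\text{for every }P.$$
These games form a linear space $\mathcal C$. Unless stated otherwise, a *value* is a function $\varphi:\mathcal C\to\mathbb R^N$.

Fix an agent $i$ and a partition $Q$ of $N_{-i}$. For $T\in Q\cup\{\emptyset\}$, let $Q^T$ be the partition of $N$ in which $i$ has joined $T$. In $Q^\emptyset$ he is alone. For distinct $S,T\in Q\cup\{\emptyset\}$, the *elementary marginal contribution* with origin $S$ and destination $T$ is
$$mc_i(Q,S,T)\stackrel{\text{def}}{=}v_i(Q^S)-v(S,Q^T).$$
The *free* contribution is $mc^{free}_i(Q,S)=v_i(Q^S)-v(S,Q^\emptyset)$. The *steady* contribution $mc_i^{full}(Q,S)$ is the average of $mc_i(Q,S,T)$ over $T\in Q\setminus\{S\}$. When $Q=\{S\}$, it is $mc_i(Q,S,\emptyset)$. (In [5] a sum is used instead of the average, which changes no axiom.) For $S=\emptyset$ all these contributions equal $v_i(Q^\emptyset)$.

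In the *average approach* [9] one takes the Shapley value of $\hat v(S)=\sum_{P\ni S}\alpha(S,P)v(S,P)$. We require the weights to be non-negative, independent of names, and to sum to one for each $S$. McQuillin's value $\varphi^{McQ}$ puts all the weight on the partition in which the outsiders are together. The externality-free value $\varphi^{free}$ puts it on the partition in which they are all alone.

We use three kinds of constant-sum games.

- The *dictator game* $\delta_j$ gives 1 to coalitions containing $j$ and 0 to the others.
- For distinct $S,T\in P$, the *transfer game* $z^P_{S,T}$ equals $1$ at $(S,P)$, $-1$ at $(T,P)$, and 0 elsewhere. Transfer games span the games in $\mathcal C$ with $v(N)=0$.
- Call positive weights $w\in\mathbb R^N$ *generic* if no two disjoint non-empty coalitions have equal total weight. The *plurality game* $v^w$ gives 1 to the heaviest coalition of each partition and 0 to the others.

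*Example 2.1.* Four parties hold $(20,25,44,11)$ seats. In the plurality game $\varphi^{free}=(\frac16,\frac16,\frac23,0)$. Now let party 4 lose two seats to party 3. Then $\varphi^{free}=(\frac1{12},\frac1{12},\frac34,\frac1{12})$, so party 4 has gained power. In both games $\varphi^{McQ}=(\frac16,\frac16,\frac12,\frac16)$.

## 3 Axiomatic Characterization

All games in the following axioms belong to $\mathcal C$.

**Definition 3.1.** *A value satisfies* Efficiency *if $\sum_i\varphi_i(v)=v(N)$,* Symmetry *if renaming the agents permutes the payoffs accordingly, and* Linearity *if it is a linear map.*

**Definition 3.2.** *A value satisfies the* standard, steady *or* free Null-player Axiom *if $\varphi_i(v)=0$ whenever all elementary, steady or free contributions of $i$, respectively, are zero. It satisfies the corresponding* Marginality Axiom *if $\varphi_i(v)=\varphi_i(v')$ whenever these contributions of $i$ are the same in $v$ and $v'$.*

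Under Linearity, each Null-player Axiom is equivalent to its Marginality Axiom. An agent whose elementary contributions all vanish is called *null*.

**Definition 3.3.** *(Monotonicity) If every elementary contribution of $i$ is at least as large in $v$ as in $v'$, then $\varphi_i(v)\ge\varphi_i(v')$.*

This axiom, taken from [3], favours no destination. It implies the standard Marginality Axiom.

**Definition 3.4.** *(Neutrality) If $v_i(P)=v'_i(P)$ for every $P$, then $\varphi_i(v)=\varphi_i(v')$.*

Equivalently, adding a multiple of $z^P_{S,T}$ to a game never affects an agent outside $S\cup T$.

We now describe what the two marginalities have in common.

**Definition 3.5.** *For a partition $Q$ of $N_{-i}$, the* leverage *and the* stand-alone worth *of $i$ are*
$$t_i(Q)\stackrel{\text{def}}{=}\sum_{S\in Q}v_i(Q^S)-v(N),\qquad y_i(Q)\stackrel{\text{def}}{=}v_i(Q^\emptyset).$$
*The vector $L_i(v)=(t_i(Q),y_i(Q))_Q$ is the* profile *of $i$. A value is* profile-based *if each $\varphi_i(v)$ depends only on $L_i(v)$.*

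In a plurality game, $t_i(Q)+1$ counts the coalitions which would win with the support of $i$. Note that $t_i(Q)=0$ when $|Q|=1$.

The key observation is that, in a constant-sum game, summing over origins removes the dependence on the destination. Indeed, the worths in $Q^T$ add up to $v(N)$, so
$$\sum_{S\in Q\setminus\{T\}}mc_i(Q,S,T)=\begin{cases}t_i(Q)&\text{if }T\in Q,\\ t_i(Q)+y_i(Q)&\text{if }T=\emptyset.\end{cases}\tag{1}$$
For $r=|Q|\ge2$ this gives
$$t_i(Q)=\frac{r-1}{r}\sum_{S\in Q}mc_i^{full}(Q,S)=\sum_{S\in Q}mc_i^{free}(Q,S)-y_i(Q).\tag{2}$$

**Proposition 3.6.** *For any value on $\mathcal C$, the following are equivalent:*

(a) *it satisfies the steady and the free Marginality Axiom;*

(b) *it satisfies Neutrality and the standard Marginality Axiom;*

(c) *it is profile-based.*

*Proof.* By (2), the profile is determined by the steady contributions, and also by the free ones. By definition it is determined by the numbers $v_i(P)$. Hence (c) implies (a) and (b).

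Conversely, let $L_i(v)=L_i(v')$ and $u=v-v'$. Define
$$u^0(B,P)=u_i(Q^{B_{-i}}),\qquad\text{where }Q=P_{-i}.$$
As $L_i(u)=0$, the game $u^0$ is constant-sum and $i$ is null in it. The game $u-u^0$ vanishes on every coalition containing $i$, including $N$. Thus (b) gives $\varphi_i(v)=\varphi_i(v')$.

Now write $u-u^0=u^1+u^2$, where $u^1$ is supported on the partitions in which $i$ is alone and $u^2$ on the others. Both games sum to zero in every partition. All free contributions of $i$ in $u^2$ vanish. So do all his steady contributions in $u^1$. The only one which involves a transfer to $\emptyset$ is his contribution to $N$, and for $Q=\{N_{-i}\}$ we have $u^1(N_{-i},Q^\emptyset)=-u^1_i(Q^\emptyset)=0$. Adding $u^0,u^1,u^2$ to $v'$ one at a time, we see that (a) also gives $\varphi_i(v)=\varphi_i(v')$. □

## 4 The $k$-Coalition Values

Line up the agents in a uniformly random order, and cut the line at $k-1$ of its $n-1$ gaps, chosen uniformly. A partition $P$ with $|P|=k$ then appears with probability $k!\,P!\big/\big(n!\binom{n-1}{k-1}\big)$. We denote the expectation by $\mathbb E_k$.

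**Definition 4.1.** *For $2\le k\le n$, the* $k$-coalition value *is*
$$\Phi^k_i(v)\stackrel{\text{def}}{=}\frac{v(N)}n+\frac{n-1}{k-1}\left(\mathbb E_k\left[\frac{v_i(P)}{|P(i)|}\right]-\frac{v(N)}n\right).$$

Each coalition thus splits its worth equally, and an agent's expected advantage over the equal share is magnified by $\frac{n-1}{k-1}$. The value $\Phi^n$ pays everyone his worth in the partition into singletons. In Example 2.1, $\Phi^3$ changes from $(\frac18,\frac18,\frac34,0)$ to $(0,0,1,0)$.

Put $h_k=k!\big/\big(n!\binom{n-2}{k-2}\big)$.

**Lemma 4.2.** *Each $\Phi^k$ is efficient, symmetric, linear, monotone and profile-based. If $\varphi=\sum_k\lambda_k\Phi^k$, then with $g_k=\lambda_kh_k$ and $g_1=0$,*
$$\varphi_i(v)=\sum_QQ!\,\big(g_{|Q|}\,t_i(Q)+g_{|Q|+1}\,y_i(Q)\big).\tag{3}$$
*Moreover, $\Phi^2=\varphi^{McQ}$ on $\mathcal C$.*

*Proof.* Symmetry and Linearity are clear. Efficiency follows from $\sum_iv_i(P)/|P(i)|=v(N)$. By definition,
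$$\Phi^k_i(v)=h_k\sum_{|P|=k}\frac{P!}{|P(i)|}\,v_i(P)-\frac{n-k}{n(k-1)}\,v(N).\tag{4}$$
Since $P!/|P(i)|=(P_{-i})!$, the sum in (4) equals
$$\sum_{|Q|=k}Q!\,\big(t_i(Q)+v(N)\big)+\sum_{|Q|=k-1}Q!\,y_i(Q).$$
Counting the cuts of a line of $n-1$ agents gives $\sum_{|Q|=k}Q!=\frac{(n-1)!}{k!}\binom{n-2}{k-1}$. Multiplied by $h_k$, this is $\frac{n-k}{n(k-1)}$. So the terms with $v(N)$ cancel and (3) follows. By (2) and (3), $\Phi^k_i$ is a non-negative combination of steady contributions, which gives Monotonicity.

Finally, let $\hat v$ be McQuillin's game, and $p_s=(s-1)!(n-s)!/n!$. For $S\ni i$ we have $\hat v(S_{-i})=v(N)-\hat v((N\setminus S)_{+i})$, and $p_s=p_{n-s+1}$. Hence $\varphi^{McQ}_i(v)=2\sum_{S\ni i}p_{|S|}\hat v(S)-v(N)$. This is (4) for $k=2$. □

We record from (4) that, for $i\in S$,
$$\Phi^k_i(z^P_{S,T})=\begin{cases}h_k\,P!/|S|&\text{if }|P|=k,\\0&\text{otherwise.}\end{cases}\tag{5}$$
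In particular, the $\Phi^k$ are linearly independent.

Some of their combinations have an electoral meaning. Take $m\ge2$ candidates and draw a probability vector uniformly from the simplex on them. Every agent other than $i$ votes independently according to this vector. The supporters of a candidate form a coalition. Let $P_c$ be the partition which arises if $i$ votes for $c$.

**Definition 4.3.** *The* $m$-candidate value *is*
$$\Psi^m_i(v)\stackrel{\text{def}}{=}\frac1{m-1}\left(\mathbb E\sum_{c=1}^mv_i(P_c)-v(N)\right).$$
*We also put $\Psi^\infty=\Phi^n$.*

In a plurality game the sum counts the candidates who would win with the vote of $i$. For $m=2$ we recover the formula of Owen and Straffin for the Shapley–Shubik index [10,11]. The next proposition shows that $\Psi^m$ is efficient for every $m$, without any game-dependent normalization.

**Proposition 4.4.** *For finite $m$, $\Psi^m$ is the convex combination of the $\Phi^k$ with coefficients*
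$$\lambda^{m,n}_k=\binom mk\binom{n-2}{k-2}\bigg/\binom{n+m-2}{n}.$$

*Proof.* By the Dirichlet integral, the other agents form a given $Q$ with $|Q|=r$ with probability $\gamma_rQ!$, where
$$\gamma_r=m(m-1)\cdots(m-r+1)\,\frac{(m-1)!}{(n+m-2)!}.$$
In that event $\sum_cv_i(P_c)-v(N)=t_i(Q)+(m-r)y_i(Q)$. As $(m-r)\gamma_r=\gamma_{r+1}$, we obtain (3) with $g_k=\gamma_k/(m-1)$ for $k\ge2$. Dividing by $h_k$ gives $\lambda_k^{m,n}$. These numbers sum to one by Vandermonde's identity. □

## 5 Uniqueness of the Family

We begin with the axioms in Shapley's style.

**Theorem 5.1.** *A value on $\mathcal C$ satisfies Efficiency, Symmetry, Linearity and both the steady and the free Null-player Axiom if and only if $\varphi=\sum_{k=2}^n\lambda_k\Phi^k$ for real numbers with $\sum_k\lambda_k=1$.*

*Proof.* By Proposition 3.6, a linear value satisfies the two Null-player Axioms exactly when it is profile-based. So Lemma 4.2 proves one direction.

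For the other, consider $z^P_{S,T}$. Agents outside $S\cup T$ have zero profile and get nothing. The profile of $i\in S$ has a single non-zero entry, equal to 1. It is $t_i(P_{-i})$ if $|S|\ge2$, and $y_i(P_{-i})$ if $S=\{i\}$. Hence $c_i(P)=\varphi_i(z^P_{S,T})$ does not depend on $T$.

By Symmetry, $c_i(P)$ is the same for all $i\in S$. As $z^P_{S,T}=-z^P_{T,S}$, Efficiency gives $|S|c_i(P)=|T|c_j(P)$ for $i\in S$ and $j\in T$. We may therefore write
$$c_i(P)=g(P)\,P!/|P(i)|,$$
where, by Symmetry, $g(P)$ depends only on the sizes of the coalitions.

Let $Q$ be a partition of $N_{-i}$ with $|Q|\ge2$, and let $S\in Q$. By the description of the profiles, $c_i(Q^S)=g(Q^S)\,Q!$ does not depend on $S$. So $g$ is unchanged when an agent who is not alone moves to another existing coalition. Such moves bring every partition with $k$ coalitions to the sizes $(n-k+1,1,\dots,1)$. Thus $g(P)=g_{|P|}$ for some numbers $g_2,\dots,g_n$.

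Put $\lambda_k=g_k/h_k$. By (5), $\varphi$ and $\sum_k\lambda_k\Phi^k$ agree on transfer games, and hence whenever $v(N)=0$. In $\delta_j$ every agent except $j$ has zero profile, so $\varphi$ and each $\Phi^k$ give 1 to $j$ and 0 to the others. Evaluating at $\delta_1-\delta_2$ yields $\sum_k\lambda_k=1$. The two values then agree on $\delta_1$ as well, and so on all of $\mathcal C$. □

Our main result dispenses with Linearity.

**Theorem 5.2.** *For a value on $\mathcal C$, the following are equivalent:*

(a) *it satisfies Efficiency, Symmetry, Monotonicity and both the steady and the free Marginality Axiom;*

(b) *it satisfies Efficiency, Symmetry, Monotonicity and Neutrality;*

(c) *it is a convex combination of $\Phi^2,\dots,\Phi^n$.*

*Proof.* By Proposition 3.6, both (a) and (b) say that $\varphi$ is efficient, symmetric, monotone and profile-based. By Lemma 4.2 they follow from (c).

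Assume these four properties, and note that $\varphi(0)=0$. We show in three lemmas that $\varphi$ is linear. Let $Z$ be the span of the transfer games $z^P_{S,T}$ with $|P|\ge3$.

**Lemma 5.3.** *The value $\varphi$ is Lipschitz continuous.*

*Proof.* In the game $u^*(S,P)=|S|$ all elementary contributions equal 1. Let $M$ be the largest absolute value of an elementary contribution in $u\in\mathcal C$. By Monotonicity, both $\varphi_i(v)$ and $\varphi_i(v+u)$ lie in the interval
$$[\varphi_i(v-Mu^*),\ \varphi_i(v+Mu^*)].$$
By Efficiency, the lengths of these $n$ intervals add up to $2nM$. Hence $|\varphi_i(v+u)-\varphi_i(v)|\le2nM$. □

The next proof uses the differencing method known from the Darmois–Skitovich theorem [12].

**Lemma 5.4.** *For all $v\in\mathcal C$ and $z\in Z$ we have $\varphi(v+z)=\varphi(v)+\varphi(z)$, and $\varphi$ is linear on $Z$.*

*Proof.* First let $z=c\,z^P_{S,T}$ with $c\in\mathbb R$ and $|P|\ge3$. Agents outside $S\cup T$ are unaffected by $z$, and the roles of $S$ and $T$ can be exchanged. So fix $i\in S$.

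For each $j\ne i$ we find a multiple $b_j$ of a transfer game such that
$$L_i(b_j)=L_i(z)\quad\text{and}\quad L_j(b_j)=0.$$

- If $j\notin S$, choose $U\in P\setminus\{S,P(j)\}$ and put $b_j=c\,z^P_{S,U}$.
- If $j\in S$, let $P'$ arise from $P$ by moving $i$ to $T$. Choose $U\in P\setminus\{S,T\}$ and put $b_j=c\,z^{P'}_{T_{+i},U}$. In both $z$ and $b_j$, the profile of $i$ has $t_i(P_{-i})=c$ and is zero elsewhere.

Write $\Delta_uF(v)=F(v+u)-F(v)$. These operators commute, and $\Delta_{b_j}$ annihilates both $\varphi_j$ and the function $v\mapsto v(N)$. Since $\varphi_i$ depends only on the linear map $L_i$, Efficiency gives
$$\Delta_z^{\,n-1}\varphi_i=\Big(\prod_{j\ne i}\Delta_{b_j}\Big)\varphi_i=\Big(\prod_{j\ne i}\Delta_{b_j}\Big)\Big(v(N)-\sum_{j\ne i}\varphi_j\Big)=0.$$
So, for every $v$, the function $\ell\mapsto\varphi_i(v+\ell z)$ is a polynomial on the integers. By Lemma 5.3 its degree is at most one. By the same lemma it stays within a bounded distance of $\ell\mapsto\varphi_i(\ell z)$, so the two slopes are equal. This means $\varphi_i(v+z)-\varphi_i(v)=\varphi_i(z)$.

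Iterating proves the identity for all $z\in Z$. In particular $\varphi$ is additive on $Z$, and being continuous it is linear there. □

**Lemma 5.5.** *There is a subspace $Y$ such that $\mathcal C=Y+Z$ and $\varphi=\Phi^2$ on $Y$.*

*Proof.* Let $\chi_j(S)$ be $1$ if $j\in S$ and $-1$ otherwise. For $T\subseteq N$ of odd size at least 3, put
$$f_T(S)=\prod_{j\in T}\chi_j(S)-\frac1{|T|}\sum_{j\in T}\chi_j(S).$$
Then $f_T(\emptyset)=f_T(N)=0$ and $f_T(N\setminus S)=-f_T(S)$. We regard $f_T$ as a game in $\mathcal C$ by using this formula when $|P|\le2$ and zero otherwise. We also put $f_{\{j\}}=\delta_j$.

In each $f_T$ the members of $T$ are interchangeable. An agent $i\notin T$ has zero profile. For $|T|\ge3$, the only entries to check are $f_T(\{i\})=f_T(\emptyset)=0$ and, for $Q=\{A,B\}$, the leverage $f_T(A_{+i})+f_T(B_{+i})=f_T(A)+f_T(N\setminus A)=0$.

Let $Y$ be the span of all the $f_T$. For $v\in\mathcal C$ with McQuillin's game $\hat v$, the function $\hat v(S)-v(N)/2$ changes sign under complementation. Its expansion in the basis of products $\prod_{j\in T}\chi_j$ therefore involves only sets $T$ of odd size. Hence
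$$\hat v-\tfrac12v(N)=\tfrac12\sum_ja_j\chi_j+\sum_{|T|\ge3}a_Tf_T$$
for some coefficients, and evaluation at $N$ gives $\sum_ja_j=v(N)$. It follows that $v-\sum_ja_j\delta_j-\sum_{|T|\ge3}a_Tf_T$ vanishes when $|P|\le2$, and so lies in $Z$.

It remains to apply Young's induction [2] to the number of terms in $u=\sum_{T\in\mathcal F}a_Tf_T$. For $\mathcal F=\emptyset$ both values are zero. If $i\notin T$ for some $T\in\mathcal F$, deleting that term leaves his profile unchanged, so $\varphi_i(u)=\Phi^2_i(u)$ by induction. The other agents are interchangeable in $u$, and under both values they share the remainder equally. □

For $u\in Y$ and $z\in Z$ we now have $\varphi(u+z)=\Phi^2(u)+\varphi(z)$, so $\varphi$ is linear. By Theorem 5.1, $\varphi=\sum_k\lambda_k\Phi^k$ with $\sum_k\lambda_k=1$. All elementary contributions of an agent $i\in S$ in $z^P_{S,T}$ are non-negative. Monotonicity and (5) therefore give $\lambda_{|P|}\ge0$, and Theorem 5.2 is proved. □

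Monotonicity cannot simply be omitted. For $n=3$, the number $q(v)=v(N)-\sum_jv(\{j\},\{\{j\},N_{-j}\})$ equals $t_1(\{\{2\},\{3\}\})-y_1(\{\{2,3\}\})$, and likewise for the other agents. So $\Phi^2+q\cdot(\Phi^3-\Phi^2)$ is efficient, symmetric and profile-based, but not linear.

One may also strengthen Monotonicity, by using steady or free contributions in Definition 3.3. Even these two versions are compatible.

**Corollary 5.6.** *Every convex combination $\sum_k\lambda_k\Phi^k$ is monotone in the steady sense. It is monotone in the free sense if and only if $\lambda_2h_2\le\lambda_3h_3\le\dots\le\lambda_nh_n$.*

*Proof.* The first claim follows from (2) and (3). By (1), the term of (3) with $|Q|=r$ equals
$$Q!\Big(g_r\sum_{S\in Q}mc_i^{free}(Q,S)+(g_{r+1}-g_r)\,y_i(Q)\Big),$$
so the inequalities are sufficient. For necessity, take $r\ge2$ and distinct $S,T\in Q$. In the game $z^{Q^\emptyset}_{\{i\},S}-z^{Q^S}_{S_{+i},T}$ the only non-zero free contribution of $i$ is $y_i(Q)=1$, and his payoff is $Q!\,(g_{r+1}-g_r)$. □

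Thus McQuillin's value depends only on the free contributions, but is not increasing in them.

Finally, we let $n$ vary. If agent $n$ is null in $v$, his position affects no worth, and deleting him gives a constant-sum game $v_{-n}$. A sequence of values, one for each $n\ge3$, satisfies *Null Player Out* if for $n\ge4$ we then have $\varphi_i(v)=\varphi_i(v_{-n})$ for all $i<n$. The next proof is a boundary argument of the kind used for Gibbs partitions by Gnedin and Pitman [13].

**Theorem 5.7.** *A sequence of values on constant-sum games satisfies the conditions of Theorem 5.2 for every $n\ge3$, together with Null Player Out, if and only if $\varphi=\sum_m\mu_m\Psi^m$ for a probability distribution $\mu$ on $\{2,3,\dots,\infty\}$ which does not depend on $n$.*

*Proof.* By Definition 4.3, each $\Psi^m$ satisfies Null Player Out. With Proposition 4.4 this gives one direction.

For the converse, let agent $n$ be null and $i<n$. Let $Q'$ be a partition of the other $n-2$ agents into $r$ coalitions, with profile entries $t',y'$ in $v_{-n}$. Adding agent $n$ to one of its coalitions preserves these entries, and the resulting weights $Q!$ add up to $(n-2+r)\,Q'!$. Adding him alone gives the entries $t'+y'$ and $y'$, with weight $Q'!$. So (3) turns into the same formula for $v_{-n}$, with
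$$g'_k=(n+k-2)\,g_k+g_{k+1}\qquad(2\le k\le n-1).$$
By Efficiency, $\Phi^k$ thus becomes a convex combination of $\Phi^k$ and $\Phi^{k-1}$, where indices outside $\{2,\dots,n-1\}$ are omitted. We view this as one step of a Markov chain in which $k$ stays fixed or drops by one.

Fix $d\ge3$, and let $F_n(k)$ be the distribution reached from $k$ when the number of agents falls from $n$ to $d$. Since $\Psi^m$ satisfies Null Player Out, $\sum_k\lambda_k^{m,n}F_n(k)=\lambda^{m,d}$. For fixed $m$ we have $\lambda_m^{m,n}\to1$ as $n\to\infty$, and so $F_n(m)\to\lambda^{m,d}$.

This convergence is uniform in $m\le n$. Indeed, $\lambda^{m,d}$ tends to the point mass at $d$ as $m\to\infty$. Also, the mass of $F_n(m)$ at $d$ is non-decreasing in $m$, because two copies of the chain cannot cross without meeting. So for all large $m$ and $n$ both distributions are close to that point mass.

Let $\lambda^{(n)}$ be the coefficients of $\varphi$ for $n$ agents. By Null Player Out,
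$$\lambda^{(d)}=\sum_m\lambda_m^{(n)}F_n(m)=\sum_m\lambda^{(n)}_m\lambda^{m,d}+o(1).$$
Choose a subsequence of $n$ along which $\lambda_m^{(n)}$ has a limit $\mu_m$ for every finite $m$, and put $\mu_\infty=1-\sum_{m<\infty}\mu_m$. Passing to the limit proves the claim for every $d$. □

## 6 A Comparison of Values on Plurality Games

Example 2.1 is an instance of the *donation paradox*, which Felsenthal and Machover [14] introduced for games without externalities. We say that a value *avoids* it if $\varphi_i(v^{w'})\le\varphi_i(v^w)$ whenever $w,w'$ are generic and $w'$ arises from $w$ by moving some weight from $i$ to another agent. This condition mentions neither marginality, yet it selects the same family.

**Theorem 6.1.** *Let a value on $\mathcal C$ satisfy Efficiency, Symmetry, Linearity and the standard Null-player Axiom. It avoids the donation paradox if and only if it is a convex combination of $\Phi^2,\dots,\Phi^n$.*

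*Proof.* A donation by $i$ cannot turn his coalition from losing to winning in any partition. By (4), it cannot raise any $\Phi^k_i$.

Conversely, assume that $\varphi$ avoids the paradox. Fix $P$ and distinct $S,T\in P$, and let $R=N\setminus(S\cup T)$. Choose positive weights $w^0$ under which the sets of weight 1 are exactly the coalitions of $P$. This is possible because, once these coalitions have weight 1, the weight of another set is forced only if it is a union of them.

Scale the weights in $R$ down slightly. Then perturb all weights slightly, keeping $w(S)=w(T)$. We obtain positive weights $w$ such that

- $S$ and $T$ are the only two disjoint non-empty sets of equal weight;
- a set $A\subseteq R$ is lighter than $S$ if and only if $w^0(A)\le1$.

Generic weights near $w$ give only two plurality games: $v^+$, in which $S$ is heavier than $T$, and $v^-$, in which it is lighter. We have
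$$v^+-v^-=\sum_{P'\in D}z^{P'}_{S,T},\tag{6}$$
where $D$ consists of the partitions containing $S$ and $T$ whose coalitions all have $w^0$-weight at most 1. As $w^0(N)=|P|$, every member of $D$ has at least $|P|$ coalitions, and $P$ is the only member with exactly that many.

Let $i\in R$. A small donation from $i$ to a member of $S$ can turn $v^-$ into $v^+$. A small donation to a member of $T$ can turn $v^+$ into $v^-$. Hence $\varphi_i(v^+)=\varphi_i(v^-)$. By (6) and downward induction on $|P|$, we get $\varphi_i(z^P_{S,T})=0$. So $\varphi$ satisfies Neutrality. By Proposition 3.6 and Theorem 5.1, it equals $\sum_k\lambda_k\Phi^k$ with $\sum_k\lambda_k=1$.

Now take $P$ with $k$ coalitions, all of them singletons except possibly $S$ and $T$. Then $D=\{P\}$. A donation from $i\in S$ to a member of $T$ shows that $\varphi_i(z^P_{S,T})\ge0$. By (5), $\lambda_k\ge0$. □

We next test the values compared in [5]. The average approach includes $\varphi^{free}$ and the values of Hu and Yang [15] and of Macho-Stadler et al. [9]. For Bolger's value [16] we use its description in [8, Theorem 1]. The agents leave $N$ in a uniformly random order, each chooses uniformly among the groups already outside and a new one, and each receives his expected elementary contribution.

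**Proposition 6.2.** *Let $n\ge4$. Let $\varphi$ be Bolger's value, or any value of the average approach other than $\varphi^{McQ}$ which satisfies the standard Null-player Axiom on all games. Then $\varphi$ violates Neutrality on $\mathcal C$ and exhibits the donation paradox.*

*Proof.* By Theorem 6.1 it suffices to refute Neutrality. Let $P=\{A,\{j\},\{l\}\}$ and $z=z^P_{A,\{l\}}$. Bolger's value gives
$$\varphi_j(z)=\frac{2^{-(n-2)}-2^{-1}}{n(n-1)}\ne0.$$
In the average approach, $\varphi_j(z)=\big(\alpha(\{l\},P)-\alpha(A,P)\big)/(n(n-1))$. Suppose that this is zero.

For an agent $i$, a partition $Q$ of $N_{-i}$ and $S\in Q$, consider the game equal to 1 at $(S_{+i},Q^S)$ and at every $(S,Q^T)$ with $T\neq S$, and to 0 elsewhere. Agent $i$ is null in it, which yields the known identity [9]
$$\alpha(S_{+i},Q^S)=\sum_{T\ne S}\alpha(S,Q^T).\tag{7}$$
Fix $a\in A$ and apply (7) to the other members of $A$ in turn. Then $\alpha(A,P)$ becomes the sum of $\alpha(\{a\},P')$ over all $P'\ni\{a\}$ which separate $j$ from $l$. Since $n\ge4$, two distinct such partitions have the sizes $(n-2,1,1)$. Therefore
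$$\alpha(A,P)\ge2\alpha(\{l\},P)=2\alpha(A,P),$$
and every term of that sum vanishes. So $\alpha(\{a\},P')=0$ whenever $|P'|\ge3$. By (7) the same holds for every coalition in place of $\{a\}$. Hence $\varphi=\varphi^{McQ}$, a contradiction. □

This gives a precise form to the suggestion in [5] that steady marginality suits political parties. Together with Proposition 3.6, it also shows that $\varphi^{free}$ violates the steady Marginality Axiom on $\mathcal C$ for $n\ge4$. In the other direction, summing (1) over all destinations shows that Bolger's contributions determine the profile. So every $\Phi^k$ respects Bolger's marginality too, although Bolger's value is not among their combinations for $n\geq4$.

Several earlier works are close to ours. Khmelnitskaya [17] showed that Young's axioms still single out the Shapley value on constant-sum characteristic function games. Lemma 5.5 is the counterpart of that result, and our additional values come from partitions with three or more coalitions. Evans [18] derived the Shapley value from random splits into two coalitions. Casajus et al. [19] use random partitions to build values on the space of all games with externalities.

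The equal impact index of van den Brink et al. [20] also divides a victory equally within the winning coalition, but weights all partitions equally. In Definition 4.1, it is the cutting distribution and the factor $\frac{n-1}{k-1}$ which turn equal division into a marginalist rule. A different extension of the Shapley–Shubik index to many alternatives, based on preference profiles, is due to Kurz et al. [21].

## 7 Conclusions

On constant-sum games the steady and the free marginal contributions share exactly two kinds of information: an agent's leverage and his stand-alone worth. The efficient, symmetric and monotone values based on this information form a simplex with $n-1$ vertices, one for each number of coalitions. McQuillin's value is the vertex for two coalitions.

Two questions remain. We have not determined which points of the simplex extend to efficient, symmetric and monotone values on all games. Also, Theorem 6.1 assumes Linearity on $\mathcal C$, and it would be useful to have a characterization stated entirely within the class of plurality games.
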